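# On the infeasibility of beating memorization when training networks on data in general position

Claude

*Autonomous unpublished manuscript*

## Abstract

Vu proved that training a network with $n$ hidden nodes to within a small additive root-mean-square error of the optimum is NP-hard, and asked for the true size of this threshold. We study the question for $M\le\alpha d$ data points in general position in $R^d$. For averages of $n$ step nodes we find the threshold exactly, for all fixed $n$ and $\alpha>1$. It tends to $\frac12(1-1/\alpha)$ as $n$ grows. For positive combinations of step or sigmoid nodes, with outputs in $[0,1]$, the threshold is within $1/n$ of this limit.

We also show that Baum's memorization bound is computationally sharp. A Boolean function of $n$ step nodes can be fitted in polynomial time to any $nd$ points in general position with binary outputs. For fixed $n\ge2$ and $\gamma>0$, the same task with $nd+d^\gamma$ points is NP-hard, even when two nodes suffice. For independent samples that are in general position with high probability, training averages of step nodes turns from easy to hard (under randomized reductions) at $\alpha=2$.

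## 1 Introduction

A data set consists of $M$ points $(X_i,Y_i)$, with rational inputs $X_i\in R^d$ and rational outputs $Y_i$. The error of a network $f$ is
$$\|E_f\|=\Big(\frac1M\sum_{i=1}^M(f(X_i)-Y_i)^2\Big)^{1/2}.$$
Its *relative error* in a class $\mathcal F$ is $\|E_f\|-e_{\mathcal F}$, where $e_{\mathcal F}=\inf_{g\in\mathcal F}\|E_g\|$. Vu [17] calls $\epsilon$ a *threshold* of $\mathcal F$ if achieving relative error below $\epsilon$ is NP-hard. He exhibited thresholds that do not shrink with $M$, and left their correct size open.

His proof for two nodes uses only $O(d)$ data points, some of them repeated many times. This suggests the following question.

**Question 1.** *How does the largest threshold depend on the ratio $M/d$?*

The ratio means nothing for degenerate data, since one can append zero coordinates. We therefore assume that the inputs are in *general position*: $M>d$, and no hyperplane contains $d+1$ of them. An algorithm can then *memorize*. It passes a hyperplane through $d$ inputs and tilts it slightly, so that each of them falls on the desired side. This works whatever the outputs are.

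**Question 2.** *If the data admit an almost perfect fit, can a polynomial algorithm do better than memorization?*

For the classes below, the worst-case answer to Question 2 is essentially no, and this leads to an answer to Question 1.

**Definition.** *A number $\theta$ is the exact threshold of $\mathcal F$ at load $\alpha$ if, on data sets in general position with $M\le\alpha d$, relative error at most $\theta$ can be achieved in polynomial time, while every positive $\epsilon<\theta$ is a threshold.*

By a *node* we mean a function $\mathrm{step}(a\cdot x-b)$, where $\mathrm{step}(t)$ is $1$ for $t>0$ and $0$ otherwise. The first three classes below come from [17].

- $\mathcal F_n$: averages of $n$ nodes.
- $\mathcal F'_n$: combinations of $n$ nodes with positive coefficients.
- $\mathcal G_n$: functions $\sum_{r=1}^n c_r\phi_r(a_r\cdot x-b_r)$ with $c_r>0$. The $\phi_r$ are fixed nondecreasing functions with limits $0$ at $-\infty$ and $1$ at $+\infty$.
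- $\mathcal B_n$: arbitrary Boolean functions of $n$ nodes. This includes threshold networks of any depth in which only the $n$ first-layer nodes read the input.

Let $\psi$ be the piecewise linear function that agrees with $x^2$ at the integers. It is convex, and $x^2\le\psi(x)\le x^2+1/4$.

**Main Theorem.** *Fix $n\ge1$ and $\alpha>1$, and put $\mu=\frac12(1-1/\alpha)$. For data in general position at load $\alpha$ the following hold.*

*(i) The exact threshold of $\mathcal F_n$ is $\frac1n\sqrt{\psi(n\mu)}$. In particular, that of $\mathcal F_1$ is $\sqrt\mu$.*

*(ii) If a perfect fit in $\mathcal F_n$ is promised, the exact threshold is $\frac1n\sqrt{\psi((n-1)\mu)}$.*

*(iii) For $\mathcal F'_n$ and $\mathcal G_n$ with outputs in $[0,1]$, every positive $\epsilon<\mu$ is a threshold, and error $\mu+1/n$ can be achieved in polynomial time.*

*(iv) For $\mathcal B_n$ with outputs in $\{0,1\}$, the exact threshold is $\sqrt{\frac12\max(0,1-n/\alpha)}$.*

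The reductions in the Main Theorem are deterministic. The next theorem shows that the transition in (iv) is very narrow, and that memorization stays optimal for polynomially large data sets. For comparison, given binary outputs and inputs in general position, one can always find in polynomial time a node with at most $(M-d)/2$ mistakes, and a perfect fit in $\mathcal B_n$ with $n=\lceil M/d\rceil$.

**Theorem 1.1.** *Fix $0<\gamma<1$. Consider data in general position with outputs in $\{0,1\}$.*

*(a) Fix $n\ge2$. For $M\le nd+d^\gamma$, it is NP-hard to distinguish data fitted perfectly by the AND of two nodes from data with no perfect fit in $\mathcal B_n$.*

*(b) Fix $C>1$ and $0<\epsilon<1$. For $M=(1+o(1))d^C$, it is NP-hard under randomized reductions to distinguish the following cases.*

- *Some node makes at most $\epsilon M$ mistakes, and an AND of $O(\log d)$ nodes fits perfectly.*
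- *Every node makes at least $(M-d)/2-d^\gamma$ mistakes, and a perfect fit in $\mathcal B_n$ requires $n\ge(1-d^{\gamma-1})M/d$.*

By (i), training $\mathcal F_n$ has a positive threshold as soon as $\alpha>1$. For independent samples the critical load doubles.

**Theorem 1.2.** *Fix $n\ge1$ and $\alpha>1$. Draw $M=\lfloor\alpha d\rfloor$ data points independently from a distribution on $Q^d\times Q$ under which the $M$ inputs are in general position with probability at least $1-1/d$.*

*(a) If $\alpha<2$, a polynomial algorithm finds an optimal network in $\mathcal F_n$ with probability $1-o(1)$ as $d\to\infty$.*

*(b) If $\alpha>2$ and $\epsilon<\frac14(1-2/\alpha)$, no polynomial algorithm achieves relative error $\epsilon$ in $\mathcal F_n$ with probability $2/3$ for all such distributions, unless $NP\subseteq BPP$.*

The idea of the proof is as follows. Points on the moment curve with alternating outputs are badly fitted by every node, because a hyperplane meets the curve at most $d$ times. We cut the curve into arcs, translate the arcs by vectors that encode an NP-hard problem, and make each arc zigzag in a common direction. On a yes instance, one hyperplane runs through the middle of almost all the zigzags. On a no instance, every hyperplane still crosses the data only $d+o(d)$ times.

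Section 2 reviews earlier results, and Section 3 prepares the NP-hard problem. Section 4 contains the construction and settles $\mathcal F_1$. The remaining statements are proved in Section 5. Section 6 lists limitations and open problems.

**Notation.** Fixed constants are rational, and algorithms return rational weights. When data points are listed in some order, $V(f)=\sum_i|f(X_{i+1})-f(X_i)|$ is the variation of $f$ along the list. The variation $V(Y)$ of the outputs is defined likewise. By the triangle inequality,
$$\sum_i|f(X_i)-Y_i|\ \ge\ \tfrac12\big(V(Y)-V(f)\big).\tag{1}$$

## 2 Previous works

Blum and Rivest [5] and Jones [14] proved that fitting every data point is NP-hard for small step and sigmoid networks. Vu [17] passed to the average squared error. Bartlett and Ben-David [3] then obtained dimension-free bounds, decaying polynomially in $n$, for closely related classes.

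Feldman, Gopalan, Khot and Ponnuswami [10] and Guruswami and Raghavendra [12] showed that it is NP-hard to distinguish data on which some node has accuracy $1-\epsilon$ from data on which no node has accuracy $1/2+\epsilon$. By averaging over nodes, this gives a dimension-free threshold for $\mathcal F_n$ on unrestricted data. Its value is the limit of (i) as $\alpha\to\infty$, and we do not claim that limit as new. Khot and Saket [15] proved that an intersection of two halfspaces is hard to learn weakly by any function of a constant number of halfspaces. Ghoshal and Saket [11] extended this to Boolean inputs. For unrestricted hypotheses, see the lattice-based lower bounds of Tiegel [16] and the subexponential algorithms of Alman, Patel and Servedio [1].

These results do not give the threshold at a prescribed load in general position. Padding an instance destroys general position, and perturbing the padded instance creates new halfspaces, which must be controlled. To our knowledge, no sharp hardness result was known in this regime.

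On the algorithmic side, Baum [4] showed that about $M/d$ nodes memorize any binary outputs on inputs in general position. See [6] for a ReLU analogue. Baum also gave data sets that need this many nodes. Such examples yield no hardness, since the optimal network is then equally large. Our upper bounds are variations on his construction. The load $2$ in Theorem 1.2 is Cover's capacity [7], and part (a) follows from an inequality of Wagner and Welzl [18].

Section 3 combines known devices. The passage from Label Cover to linear equations is due to Arora, Babai, Stern and Sweedyk [2]. Projecting the inputs onto a solution space is the folding used in [15], and the random coloring of labels resembles the tests in [11]. Symbolic perturbation along the moment curve is a standard way to reach general position [9]. The main new step is Claim 3 in Section 4, which rests on a Newton polygon argument.

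## 3 Some NP-hard problems

A *Label Cover* instance is a bipartite multigraph together with a set of labels. Each edge $(v,v')$, directed from left to right, carries a partial map $\pi$ on the labels. A labeling of the vertices satisfies the edge if $\pi$ sends the label of $v$ to the label of $v'$. The *value* is the largest fraction of edges that one labeling satisfies. The size $N$ bounds the numbers of vertices, edges and labels.

**Theorem 3.1** (Dinur and Steurer [8, Corollary 1.4]). *For every constant $c>0$, it is NP-hard to distinguish instances of size $N$ and value $1$ from those of value at most $(\log N)^{-c}$.*

We take $c=3$, call the two kinds *yes* and *no* instances, and assume that $N$ is large.

Given a vector $u$, call a hyperplane $w\cdot x=b$ *transversal* if $w$ and $b$ are rational and $w\cdot u\ne0$.

**Theorem 3.2.** *Fix $A\ge1$ and $0<\delta<1$. Given a Label Cover instance and integers $2\le k\le A\log N$ and $1\le\ell\le A\log N$, one can construct in polynomial time a dimension $d_0\le N^3$, a vector $u\in Z^{d_0}$, and a sampler for a random vector $p\in Z^{d_0}$, with the following properties.*

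- *On a yes instance there are $w_1,\dots,w_k\in[0,1]^{d_0}$ with $w_\sigma\cdot u=1$. For every outcome $p$, the numbers $w_\sigma\cdot p$ are nonnegative integers, and between $1$ and $\ell$ of them are nonzero.*
- *On a no instance, every transversal hyperplane contains $p$ with probability at most $\delta^\ell$.*

*The sampler runs in polynomial time. For $\ell=1$ its sample space is uniform and has polynomial size.*

*Proof.* Introduce a variable $z_0$, and a variable $z_{v,\xi}$ for each vertex $v$ and label $\xi$. Let $W$ be the space of rational solutions of the equations
$$\sum_\xi z_{v,\xi}=z_0,\qquad z_{v',\xi'}=\sum_{\xi:\ \pi(\xi)=\xi'}z_{v,\xi}.$$
There is one equation of the first kind for each vertex, and one of the second kind for each edge $(v,v')$ and label $\xi'$. Let $P$ be the orthogonal projection onto $W$, multiplied by a positive integer $J$ that clears its denominators. Write $\mathbf e_0,\mathbf e_{v,\xi}$ for the unit vectors.

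We need random colorings of the labels with $k$ colors. Identify the labels with distinct residues modulo a prime $\rho\in[N,2N]$, and put $\chi(\xi)=1+\big((s\xi+s')\bmod\rho\big)\bmod k$, where $s,s'$ are uniform residues. The colors of distinct labels are pairwise independent, and each color has probability at least $1/(2k)$.

Choose independently $\ell$ uniform edges, with left ends $v_1,\dots,v_\ell$, and $\ell$ colorings $\chi_1,\dots,\chi_\ell$. Choose also a uniform integer $\lambda$ between $1$ and $\lceil2\ell N\delta^{-\ell}\rceil$. Number the pairs $(r,\xi)$, where $1\le r\le\ell$, by distinct integers $\iota(r,\xi)\in[1,\ell N]$. Define $u=(P\mathbf e_0,\dots,P\mathbf e_0)$ and $p=(p^1,\dots,p^k)$, both with $k$ blocks, where
$$p^\sigma=P\sum_{r=1}^{\ell}\ \sum_{\xi:\ \chi_r(\xi)=\sigma}\lambda^{\iota(r,\xi)}\,\mathbf e_{v_r,\xi}.$$
The dimension is at most $k(N^2+1)\le N^3$, and all entries have polynomially many bits.

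On a yes instance, let $z\in W$ be the indicator vector of a satisfying labeling $(\xi_v)$, with $z_0=1$. Let $w_\sigma$ equal $z/J$ in block $\sigma$ and zero elsewhere. Then $w_\sigma\cdot u=1$. The number $w_\sigma\cdot p$ is a sum of powers of $\lambda$, one for each $r$ with $\chi_r(\xi_{v_r})=\sigma$. This proves the first property.

Now take a no instance, and put $K=\lceil\log^2N\rceil$. Let $z\in W$ have $z_0\ne0$, and let $S_v=\{\xi:z_{v,\xi}\ne0\}$. These sets are nonempty. On each edge $(v,v')$, every element of $S_{v'}$ has a preimage in $S_v$. Label the vertices independently and uniformly from their sets. An edge with $|S_v|\le K$ is then satisfied with probability at least $1/K$. So such edges form a fraction at most $K(\log N)^{-3}$ of all edges.

If $|S_v|>K$, Chebyshev's inequality shows that a given color is missing from $\chi(S_v)$ with probability at most $2k/K$. Hence, for each $r$ and $\sigma$,
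$$\Pr[\sigma\notin\chi_r(S_{v_r})]\le K(\log N)^{-3}+2k/K\le\delta/2.\tag{2}$$

Let $w\cdot x=b$ be transversal, with $w=(w^1,\dots,w^k)$. Put $z^\sigma=Pw^\sigma\in W$. Since $\sum_\sigma z_0^\sigma=w\cdot u\neq0$, we can fix $\sigma$ with $z^\sigma_0\ne0$.

The expression $w\cdot p-b$ is a polynomial in $\lambda$ of degree at most $\ell N$. When $\chi_r(\xi)=\sigma$, its coefficient of $\lambda^{\iota(r,\xi)}$ is $z^\sigma_{v_r,\xi}$. Apply (2) to $z^\sigma$, independently for each $r$. The polynomial is identically zero with probability at most $(\delta/2)^\ell$. Otherwise $\lambda$ is a root with probability at most $\delta^\ell/2$. Q.E.D.

In the next statement, terms of a sequence are counted with multiplicity.

**Corollary 3.3.** *On a no instance the following hold.*

*(a) Take $\ell=1$, and let $p_1,\dots,p_m$ list the outcomes over the whole sample space. A transversal hyperplane contains at most $\delta m$ terms.*

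*(b) Let $m\ge2$ be polynomially bounded in $N$. Take $\delta=1/4$ and $\ell=\lceil\log_2m\rceil$, and draw $p_1,\dots,p_m$ independently. With probability at least $1-1/m$, no transversal hyperplane contains more than $2d_0$ terms.*

*Proof.* Part (a) is immediate. For (b), suppose that $2d_0+1$ terms lie on a transversal hyperplane. Then some $d_0$ of them have an affine hull that contains the other $d_0+1$. Fix the two index sets, and condition on the first $d_0$ terms. If their hull lies on a transversal hyperplane, each of the other terms falls in the hull with probability at most $m^{-2}$. The union bound gives $m^{2d_0+1}m^{-2(d_0+1)}=1/m$. Q.E.D.

## 4 Proof for $\mathcal F_1$

### 4.1 Memorization

**Lemma 4.1.** *For inputs in general position, the following can be found in polynomial time.*

*(a) Given a set $S$ of $d$ inputs, two nodes that take separately prescribed values on $S$ and are complementary on all other inputs.*

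*(b) Given outputs in $\{0,1\}$, a node with at most $(M-d)/2$ mistakes, whose affine function vanishes at no input.*

*Proof.* Let $g$ be a nonzero affine function vanishing on $S$. It vanishes at no other input. Since $S$ is affinely independent, there are affine functions $g',g''$ with any prescribed values $\pm1$ on $S$. For small $\eta>0$, the nodes $\mathrm{step}(g+\eta g')$ and $\mathrm{step}(-g+\eta g'')$ prove (a). For (b), make both nodes correct on $S$ and take the better one. Q.E.D.

### 4.2 The construction

Let $u,p_1,\dots,p_m\in Z^{d_0}$. Let $d\ge d_0$, and pad these vectors with zeros to length $d$. Let $R_1,\dots,R_m$ be positive even integers with sum $M$.

Put $\Gamma(t)=(t,t^2,\dots,t^d)$ and $L=md^2+1$. With $T$ an indeterminate, define
$$X_{j,i}=\Gamma(iT^j)+(-1)^iT^Lu+T^{2L}p_j\qquad(1\le j\le m,\ 1\le i\le R_j).$$
The points with a given $j$ form the $j$-th *run*. We list the points run by run, and in increasing order of $i$ within each run.

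The actual inputs are obtained by substituting
$$T_0=2(d+1)!\,B^{d+1},\qquad\text{where } B=M^d+\|u\|_\infty+\max_j\|p_j\|_\infty.$$
They are integer vectors, computable in time polynomial in $d$, $M$ and the bit lengths of $u$ and the $p_j$.

For the analysis we keep $T$ symbolic. Order the field $Q(T)$ by the sign at $T\to+\infty$. Each element has an expansion in decreasing powers of $T$. Its *degree* is the leading exponent, and $\deg0=-\infty$.

**Claim 1.** *The inputs are in general position. For every node $h$ there are $a\in Q(T)^d$ and $b\in Q(T)$ such that the symbolic value $a\cdot X_{j,i}-b$ is positive where $h=1$ and negative where $h=0$.*

*Proof.* Consider the determinant of any $d+1$ of the vectors $(1,X_{j,i})$. Modulo $T^L$ it is a Vandermonde determinant in the distinct monomials $iT^j$. The latter is a nonzero polynomial of degree at most $md(d+1)/2<L$. So our determinant is a nonzero integer polynomial.

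The absolute values of its coefficients sum to at most $(d+1)!\,B^{d+1}$. Its value at $T_0$ therefore has the sign of its leading coefficient. Thus the inputs are in general position, and each of these determinants has the same sign at $T_0$ as in $Q(T)$.

The theorems of Gordan and Carathéodory hold over every ordered field. By them, a sign pattern on points in general position is taken by no affine function exactly when some $d+2$ points have a nontrivial affine dependence whose coefficients carry those signs. By Cramer's rule, this depends only on the signs of the determinants. So the same patterns occur at $T_0$ and in $Q(T)$. Finally, a small increase of its bias makes the affine function of $h$ nonzero at all inputs, without changing its pattern. Q.E.D.

**Claim 2.** *Let $w\in[0,1]^{d_0}$ satisfy $w\cdot u=1$, and let every $w\cdot p_j$ be a nonnegative integer. Then $\mathrm{step}(w\cdot X_{j,i})=0$ exactly when $i$ is odd and $w\cdot p_j=0$.*

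*Proof.* We have $|w\cdot\Gamma(iT_0^j)|\le dM^dT_0^{md}<T_0^L$. The rest of $w\cdot X_{j,i}$ is $T_0^L$ times the nonzero integer $(-1)^i+T_0^L\,w\cdot p_j$. This integer decides the sign. Q.E.D.

A node *cuts* a run if it is not constant on that run.

**Claim 3.** *Every node $h$ satisfies at least one of the following.*

*(A) The vectors $p_j$ of all runs cut by $h$ lie on one transversal hyperplane.*

*(B) If the cut runs are listed one after another in increasing order of $j$, then $h$ changes value at most $d+3d_0+2$ times along this list.*

*Proof.* We use the following form of Descartes' rule.

$(*)$ If a nonzero real polynomial $F$ with $k$ monomials is alternately $\ge0$ and $\le0$ at points $0<x_0<\dots<x_t$, then $t\le k-1$.

To see this, recall that a nonzero combination of these $k$ monomials has at most $k-1$ positive roots. So their evaluation determinant at $k$ increasing positive points never vanishes, and it has constant sign by continuity. If $t\ge k$, Cramer's rule gives $\sum_{i=0}^k(-1)^i\lambda_iF(x_i)=0$ with all $\lambda_i>0$. Then $F$ vanishes at $x_0,\dots,x_k$, a contradiction.

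Take $a,b$ from Claim 1. If $a=0$, no run is cut, so assume $a\ne0$. Write
$$a\cdot X_{j,i}-b=q(iT^j)+c_j+(-1)^is,$$
where
$$q(t)=\sum_{r=1}^da_rt^r,\qquad c_j=T^{2L}a\cdot p_j-b,\qquad s=T^La\cdot u.$$
Put $D_j=\max_{1\le r\le d}(\deg a_r+jr)$. Then $\deg q(iT^j)\le D_j$, and
$$D_1<D_2<\dots<D_m\le D_1+md.$$
If run $j$ is cut, then
$$\deg c_j\le\max(D_j,\deg s),\tag{3}$$
since otherwise $c_j$ would decide the sign on the whole run.

*Case 1: $\deg s\ge D_1$.* By (3), every cut run has $\deg c_j\le\deg s+md<\deg s+L$. Let $\kappa:Q(T)\to Q$ extract the coefficient of $T^{\deg s+L}$. This map is $Q$-linear. Define $w\in Q^{d_0}$ by $w_r=\kappa(T^{2L}a_r)$. Then
$$w\cdot u=\kappa(T^Ls)\ne0,\qquad w\cdot p_j-\kappa(b)=\kappa(c_j)=0$$
for every cut run. So (A) holds.

*Case 2: $\deg s<D_1$.* Let $\hat a_r$ be the leading coefficient of $a_r$, and put
$$F_j(x)=\sum_{r:\ \deg a_r+jr=D_j}\hat a_rx^r.$$
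Let $r_j\le r'_j$ be the lowest and highest exponents in $F_j$. If $r$ attains the maximum $D_j$ and $r^*$ attains $D_{j'}$, then adding the two resulting inequalities gives $(j'-j)(r^*-r)\ge0$. Hence
$$1\le r_1\le r_1'\le r_2\le r_2'\le\dots\le r'_m\le d.\tag{4}$$

Consider a cut run $j$. By (3), $\deg c_j\le D_j$. Let $y_j$ be the coefficient of $T^{D_j}$ in $c_j$. The value $a\cdot X_{j,i}-b$ has degree at most $D_j$, and its coefficient of $T^{D_j}$ is $F_j(i)+y_j$. This number is therefore $\ge0$ where $h=1$, and $\le0$ where $h=0$.

Call a cut run *exceptional* if $y_j\ne0$. The elements $c_j$ of the exceptional runs have distinct degrees $D_j$, so they are linearly independent over $Q$. But all the $c_j$ lie in the $Q$-span of $b,T^{2L}a_1,\dots,T^{2L}a_{d_0}$. So at most $d_0+1$ runs are exceptional.

For each cut run, form the binary word
$$\omega_j=\big(\mathrm{step}(\hat a_{r_j}),\ h(X_{j,1}),\dots,h(X_{j,R_j}),\ \mathrm{step}(\hat a_{r'_j})\big).$$
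The two added letters record the signs of $F_j$ at very small and very large positive arguments. We count the changes of value.

- If the run is not exceptional, apply $(*)$ to $F_j$. The word $\omega_j$ has at most $r'_j-r_j$ changes.
- If it is exceptional, apply $(*)$ to $F_j+y_j$ at the points $1,\dots,R_j$. Allowing for the added letters, $\omega_j$ has at most $r'_j-r_j+3$ changes.
- Let $j'$ be the next cut run. The last letter of $\omega_j$ can differ from the first letter of $\omega_{j'}$ only if $r_{j'}>r'_j$. So this junction contributes at most $r_{j'}-r'_j$ changes.

By (4), the concatenated words have at most $d-1+3(d_0+1)$ changes. Deleting the added letters cannot increase this number. So (B) holds. Q.E.D.

### 4.3 The threshold

Fix $k\ge2$ and $\delta$. Take the list $p_1,\dots,p_m$ of Corollary 3.3(a), and put $\Delta=d_0+m$. Choose an even $d\ge(N+\Delta)^3$, polynomially bounded in $N$. Give all runs the same even length $R$. Let the output at $X_{j,i}$ be $1$ for even $i$ and $0$ for odd $i$. The outputs then alternate along the whole list.

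On a yes instance, consider the $k$ nodes $\mathrm{step}(w_\sigma\cdot x)$. By Claim 2, on each run exactly one of them is constantly $1$, and the others are correct. Thus
$$\text{their AND fits perfectly, and one of them makes at most }M/(2k)\text{ mistakes.}\tag{5}$$

On a no instance, a node of type (A) cuts at most $\delta m$ runs. There are fewer than $m$ junctions between runs. So, provided that $\delta M\le d$, Claim 3 gives
$$V(h)\le d+3d_0+2+m\le d+3\Delta\quad\text{for every node }h.\tag{6}$$
Since $V(Y)=M-1$, inequality (1) shows that
$$\text{every node makes at least }(M-d)/2-2\Delta\text{ mistakes.}\tag{7}$$

The *standard data set* is the one with $\delta=1/\alpha$ and $R=2\lfloor\alpha d/(2m)\rfloor$. It has $M\le\alpha d$ and $M/d\to\alpha$.

On this data set, a yes instance gives $e_{\mathcal F_1}\le(2k)^{-1/2}$, and a no instance gives $e_{\mathcal F_1}\ge\sqrt\mu-o(1)$. Given $\epsilon<\sqrt\mu$, choose $k$ with $\epsilon+(2k)^{-1/2}<\sqrt\mu$. An algorithm with relative error $\epsilon$ then distinguishes the two cases, since we can compute the error of the network it returns. So $\epsilon$ is a threshold.

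Conversely, take any data set in general position with $M\le\alpha d$. Round each output to the nearer of $0$ and $1$. This moves the output vector by at most $e_{\mathcal F_1}$. Lemma 4.1(b) fits the rounded outputs with error at most $\sqrt\mu$. By the triangle inequality, the relative error is at most $\sqrt\mu$. Q.E.D.

## 5 Proofs for the other classes

### 5.1 The class $\mathcal F_n$

The upper bound comes from spreading the memorized points evenly.

**Lemma 5.1.** *Let the inputs be in general position with $M\le\alpha d$, and let $y_i\in\{0,\dots,n\}$. One can find in polynomial time a sum $g$ of $n$ nodes with $\frac1M\sum_i(g(X_i)-y_i)^2\le\psi(n\mu)$.*

*Proof.* Start with $\lfloor n/2\rfloor$ pairs of nodes, each pair summing to $1$ at every input. By Lemma 4.1(a), replacing one such pair changes $g$ by any prescribed amounts in $\{-1,0,1\}$ at $d$ chosen inputs, and at no other input.

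We maintain integer bounds $\beta_i\ge|g(X_i)-y_i|$. For even $n$, start with $\beta_i=n/2$. For odd $n$, take the last node from Lemma 4.1(b), with target $1$ where $y_i>n/2$ and $0$ elsewhere. Put $\beta_i=(n-1)/2$ where this node is correct, and $\beta_i=(n+1)/2$ where it is not.

Now treat the pairs in turn. Choose $d$ inputs with the largest bounds. At each of them, move $g$ one unit toward $y_i$ unless it already equals $y_i$, and lower $\beta_i$ by one.

Any two bounds always differ by at most $1$. Their initial sum is at least $\lfloor n/2\rfloor M$, so the sum is at least $d$ before each round. Hence the chosen bounds are positive, and they remain valid after being lowered.

For both parities of $n$, the final sum is at most $n(M-d)/2\le n\mu M$. Integers that differ by at most $1$ and have mean $x$ have mean square $\psi(x)$. Since $\psi$ is increasing on $[0,\infty)$, the lemma follows. Q.E.D.

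*Proof of (i).* Round each output to the nearest number $y_i/n$ with $y_i\in\{0,\dots,n\}$. This moves the output vector by at most $e_{\mathcal F_n}$. Lemma 5.1 then gives relative error at most $\frac1n\sqrt{\psi(n\mu)}$.

For the lower bound, use the standard data set. A single node belongs to $\mathcal F_n$, so a yes instance has $e_{\mathcal F_n}\le(2k)^{-1/2}$. On a no instance, (6) gives $V(f)\le d+3\Delta$ for every $f\in\mathcal F_n$. By (1), the integers $n|f(X_i)-Y_i|$ have mean at least $n\mu-o(1)$. Jensen's inequality gives
$$n^2\|E_f\|^2=\frac1M\sum_i\psi\big(n|f(X_i)-Y_i|\big)\ge\psi(n\mu)-o(1).$$
Taking $k$ large completes the proof, as in Section 4.3. Q.E.D.

### 5.2 Perfect fit

*Proof of (ii).* Suppose that a perfect fit exists. Each of its nodes equals $1$ where $Y_i=1$ and $0$ where $Y_i=0$. Linear programming finds some node $h$ with this property. Then $nY_i-h(X_i)\in\{0,\dots,n-1\}$, and Lemma 5.1 with $n-1$ nodes gives the upper bound. For $n=1$, the node $h$ already fits perfectly.

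For the lower bound, let $n\ge2$. Use Corollary 3.3(a) with $k=n$ and a small constant $\delta$, and choose $d$ as in Section 4.3. Give the $m$ runs length $2\lfloor(\alpha-1)d/(2m)\rfloor$. Add one more run, of length $d$, with $p_{m+1}=0$. Again $M\le\alpha d$ and $M/d\to\alpha$.

Let the output be $1$ for even $i$. For odd $i$, let it be $1/n$ on the first $m$ runs and $0$ on the last run. On a yes instance, Claim 2 shows that the average of the nodes $\mathrm{step}(w_\sigma\cdot x)$ fits perfectly.

On a no instance, Claim 3 gives $V(f)\le d+\delta M+o(d)$ for every $f\in\mathcal F_n$. On the other hand,
$$V(Y)\ge\tfrac{n-1}{n}(M-d)+d-o(d).$$
By (1), the integers $n|f(X_i)-Y_i|$ have mean at least $(n-1)\mu-n\delta/2-o(1)$. Apply Jensen's inequality as before, and take $\delta$ small. Q.E.D.

### 5.3 The classes $\mathcal F'_n$ and $\mathcal G_n$

*Proof of (iii).* For outputs in $[0,1]$, rounding and Lemma 5.1 give a network in $\mathcal F_n\subseteq\mathcal F'_n$ with error at most
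$$\frac1{2n}+\sqrt{\mu^2+\frac1{4n^2}}<\mu+\frac1n.$$
On a finite set, a sigmoid with scaled weights approximates any node to any fixed accuracy. So the bound $\mu+1/n$ also holds for $\mathcal G_n$.

For the lower bound, the coefficients are unbounded, so we cannot bound $V(f)$. We apply a projective transformation to the standard data set instead. Let $h_0=\mathrm{step}(g)$ be the node of Lemma 4.1(b). Complete $g$ to a basis $g,g_1,\dots,g_d$ of the rational affine functions, and put
$$X_i'=\frac{(g_1(X_i),\dots,g_d(X_i))}{g(X_i)},\qquad Y_i'=Y_i\oplus h_0(X_i),$$
where $\oplus$ is addition modulo $2$.

The vectors $(1,X'_i)$ arise from the $(1,X_i)$ by an invertible linear map and nonzero scalings. So the new inputs are in general position. The affine functions of $X'$ are the quotients $G(X)/g(X)$ with $G$ affine. Since patterns of nodes are closed under complement, the new patterns are exactly the old ones added to $h_0$ modulo $2$. Hence the smallest number of mistakes made by a node is unchanged. In particular, on a yes instance the optimal error is at most $(2k)^{-1/2}$ in both classes.

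Let $s_i=2Y'_i-1$ and $M_1=\sum_iY'_i$. By the choice of $h_0$, we have $M_1\le(M-d)/2$. A node $h$ makes $M_1-\sum_is_ih(X'_i)$ mistakes. On a no instance, (7) therefore gives
$$M_1\ge(M-d)/2-2\Delta,\qquad \sum_is_ih(X'_i)\le2\Delta\ \text{ for every node }h.\tag{8}$$
The first inequality comes from the zero node.

Let $f=f_1+\dots+f_n$ belong to either class, with one term $f_r$ for each hidden unit. We may assume $\|E_f\|\le1$. Then $0\le f_r\le f\le1+\sqrt M$ at every input. By monotonicity, the indicator of $f_r>t$ agrees with a node on the inputs. Integrating (8) over $0\le t\le1+\sqrt M$ and summing over $r$ gives
$$\sum_is_if(X'_i)\le2n\Delta(1+\sqrt M)=o(M),$$
because $\Delta\le d^{1/3}$. By the Cauchy–Schwarz inequality,
$$\|E_f\|\ge\frac1M\sum_is_i\big(Y'_i-f(X'_i)\big)\ge\frac{M_1}M-o(1)=\mu-o(1).$$

The reduction need not evaluate the sigmoids. The argument used (7) only for the zero node and for thresholds of the linear forms $a_r\cdot x$ that occur in $f$. If $\|E_f\|$ is below $\mu$ by a constant, one of these polynomially many patterns violates (7), and we can test them all. Taking $k$ large completes the proof. Q.E.D.

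### 5.4 The class $\mathcal B_n$

*Proof of (iv).* For even $n$, start with the better constant. For odd $n$, start with the node of Lemma 4.1(b). By Lemma 4.1(a), two further nodes can be made to agree exactly on any chosen set of at most $d$ inputs. Flip the prediction where they agree. Each pair thus corrects $d$ mistakes, or all that remain. At most $\max(0,(M-nd)/2)$ mistakes are left, which gives the upper bound.

For the lower bound, use the standard data set. A function $f\in\mathcal B_n$ changes value only where one of its nodes does. On a no instance, (6) gives $V(f)\le n(d+3\Delta)$. By (1), $\|E_f\|^2\ge\frac12(1-n/\alpha)-o(1)$. Compare this with (5) for large $k$. Q.E.D.

*Proof of Theorem 1.1(a).* In Section 4.3 take $k=2$ and $\delta=1/(n+1)$, and require also $d\ge(N+\Delta)^{2/\gamma}$. Let $R$ be the least even integer with $mR-1>n(d+3\Delta)$. Then $M=nd+O(\Delta)\le nd+d^\gamma$, and so $\delta M\le d$.

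On a yes instance, the AND of two nodes fits perfectly by (5). On a no instance, (6) gives $V(f)<M-1=V(Y)$ for every $f\in\mathcal B_n$. Q.E.D.

*Proof of Theorem 1.1(b).* Put
$$d=\lceil N^{6/\gamma}\rceil,\qquad R=2\lceil d^{1-2\gamma/3}\rceil,\qquad m=\lceil d^C/R\rceil.$$
Use Corollary 3.3(b) with $k=\lceil\ell/\epsilon\rceil=O(\log d)$. Note that $d_0\le d^{\gamma/2}$. Build $m$ runs of length $R$ with alternating outputs, as before. Then $M=(1+o(1))d^C$.

On a yes instance, at most $\ell<k$ of the nodes $\mathrm{step}(w_\sigma\cdot x)$ are constantly $1$ on any given run, and the others are correct there. So their AND fits perfectly, and one of them errs on at most $\epsilon m$ runs.

On a no instance, assume the conclusion of Corollary 3.3(b). The runs cut by a node of type (A) contain at most $2d_0R\le d$ points. So every node satisfies (B).

A node is wrong on exactly half of each uncut run. Along the list of its cut runs the outputs still alternate, so (1) applies to that list. In total, the node makes at least
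$$\tfrac12(M-d-3d_0-3)\ge(M-d)/2-d^\gamma$$
mistakes.

In a perfect fit from $\mathcal B_n$, each of the $M-m$ pairs of consecutive points within runs is separated by some node. Hence, for large $d$,
$$n\ge\frac{M(1-1/R)}{d+3d_0+2}\ge(1-d^{\gamma-1})\frac Md.\qquad\text{Q.E.D.}$$

### 5.5 Independent samples

We use the following inequality of Wagner and Welzl [18], which is also stated in [13, Theorem 6]. If $Z_1,\dots,Z_M$ are independent with a common absolutely continuous distribution on $R^D$, and $M>D$, then
$$\Pr\big[0\in\mathrm{conv}\{Z_1,\dots,Z_M\}\big]\le2^{-(M-1)}\sum_{i=0}^{M-D-1}\binom{M-1}{i}.\tag{9}$$

*Proof of Theorem 1.2(a).* Round the outputs to $y_i/n$ as in Section 5.1. Fix $r\in\{1,\dots,n\}$. Put $Z_i=(1,X_i)$ if $y_i\ge r$, and $Z_i=-(1,X_i)$ otherwise. If $0\notin\mathrm{conv}\{Z_i\}$, linear programming finds a node that equals $1$ exactly where $y_i\ge r$.

To apply (9) we smooth the distribution, as in [13]. In general position, any $d+1$ of the $Z_i$ are linearly independent. So if their hull contains $0$, it contains $0$ in its interior. This persists when sufficiently small independent continuous noise is added to the $Z_i$. Let the noise tend to zero. By Fatou's lemma, the right side of (9), with $D=d+1$, bounds the probability that the inputs are in general position and the hull contains $0$.

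Since $M-D-1\le(1-1/\alpha)(M-1)$ and $1-1/\alpha<1/2$, this bound is exponentially small. So with probability $1-o(1)$ we find a node for every $r$. The average of these nodes equals $y_i/n$ at every input, and is optimal. Q.E.D.

*Proof of Theorem 1.2(b).* Build the data set of Section 4.3 with $\delta=1/(2\alpha)$ and $R=d^4$, and regard it as a population. Draw $M=\lfloor\alpha d\rfloor$ uniform points from it, and list them in the order of the population.

With probability at least $1-1/d$, no two draws fall in the same pair $\{X_{j,2i-1},X_{j,2i}\}$. The sample is then in general position. Given the pairs that were drawn, the outputs are independent fair bits. By Chernoff bounds, with probability $1-o(1)$ we have $V(Y)\ge M/2-o(M)$, and every run contains at most $2M/m$ draws.

On a yes instance, some node errs on at most $m/k$ runs. Hence $e_{\mathcal F_n}\le\sqrt{2/k}$ on the sample.

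On a no instance, apply Claim 3 to the population. Along the sample, every node has variation at most
$$\max(2\delta M,\ d+3d_0+2)+m=d+o(d).$$
By (1), every $f\in\mathcal F_n$ satisfies
$$\|E_f\|\ge\frac{M/2-d}{2M}-o(1)=\frac14\Big(1-\frac2\alpha\Big)-o(1).$$
For large $k$, the assumed algorithm would therefore distinguish yes instances from no instances with bounded error. Q.E.D.

## 6 Remarks and open problems

- Vu [17] remarks that data points of high multiplicity are somewhat unnatural. Our hard data sets have no repeated inputs, and no affine dependence among $d+1$ inputs. They are, however, very badly conditioned, with coordinates of polynomially many bits. We prove nothing about inputs of bounded precision, or inputs perturbed by inverse polynomial noise.

- Part (iii) locates the thresholds of $\mathcal F'_n$ and $\mathcal G_n$ only to within $1/n$. Their exact values for fixed $n$ remain open.

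- Theorem 1.2 finds the critical load for independent samples, but not the exact threshold above it.

- Theorem 1.1(b) uses a randomized reduction, and its perfect fit has $O(\log d)$ nodes. The randomness and the logarithm both come from Section 3. The construction of Section 4.2 is deterministic and applies to any sequence $p_1,\dots,p_m$.
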